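# CHARACTERIZING THE INVERTIBLE FUNCTIONS THAT GENERATE COMPLEMENTARITY FUNCTIONS OF FISCHER–BURMEISTER TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be an increasing bijection of $[0,\infty)$. Lee, Hu and Chen proved that $h^{-1}(h(|a|)+h(|b|))-g(b)a-g(a)b$ is an NCP function if $h'$ is strictly increasing and the weight $g$ satisfies certain bounds. We replace the hypothesis on $h'$ by necessary and sufficient conditions and carry the construction to symmetric cones. For $g\equiv1$, it gives a complementarity function on the nonnegative orthant exactly when $h$ is strictly superadditive or strictly subadditive, and on any other symmetric cone exactly when $h(t)/t$ is strictly monotone. It gives one for all admissible weights exactly when $h$ is strictly superadditive in the case of the orthant, and exactly when $h(t)/t$ is strictly increasing in the case of a nonpolyhedral product of second-order cones. On an arbitrary symmetric cone, all admissible weights are allowed if $h^{-1}$ is nonlinear and operator monotone.

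*2020 Mathematics Subject Classification.* 90C33, 17C20, 15A45, 39B62.

*Key words and phrases.* NCP function, complementarity function, symmetric cone, Fischer–Burmeister function, star-shaped function.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$
We refer to [6] for its theory and applications. The problem becomes a system of equations once we have an *NCP function*, that is, a function $\phi:\mathbb R^2\to\mathbb R$ that vanishes precisely when $a\ge0$, $b\ge0$ and $ab=0$. Standard choices are the Fischer–Burmeister function $\sqrt{a^2+b^2}-a-b$ of [8] and its variant $\|(a,b)\|_p-a-b$ with $p>1$.

General recipes for NCP functions go back to Mangasarian [15]; see also Galántai [9] and Alcantara et al. [1]. Building on the weights used in [1], Lee, Hu and Chen [14] considered
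$$f\big(f^{-1}(|a|)+f^{-1}(|b|)-1\big)-g(b)a-g(a)b,$$
where $f$ is continuous and invertible with $f(1)=0$. Let us call an increasing bijection of $[0,\infty)$ a *generator*. In terms of the generator $h=|f^{-1}-1|$, their function is
$$\phi_{h,g}(a,b)=h^{-1}\big(h(|a|)+h(|b|)\big)-g(b)a-g(a)b. \tag{1.2}$$
We write $\phi_h$ when $g\equiv1$. We call $g:\mathbb R\to\mathbb R$ *admissible* if
$$g(0)=1,\qquad g(t)\ge1\ \ (t>0),\qquad -\tfrac12\le g(t)\le1\ \ (t<0). \tag{1.3}$$
For continuously differentiable $f$, it is shown in [14, Propositions 3.3 and 3.4] that $\phi_h$ is an NCP function if $h'$ is strictly monotone. By [14, Propositions 3.8 and 3.10], so is $\phi_{h,g}$ if $h'$ is strictly increasing and $g$ is admissible with $g>-\frac12$. Two examples in [14] show that the hypothesis for $\phi_h$ is not necessary.

Problem (1.1) also makes sense with the orthant replaced by a symmetric cone $\mathcal K$, the cone of squares of a Euclidean Jordan algebra $(\mathbb V,\circ)$ with unit $e$. This covers second-order cone and semidefinite complementarity problems. A map $\phi:\mathbb V\times\mathbb V\to\mathbb V$ is a *complementarity function*, or *C-function*, if
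$$\phi(x,y)=0\iff x\in\mathcal K,\ y\in\mathcal K,\ \langle x,y\rangle=0 .$$
Applying scalar functions to eigenvalues, we read (1.2) on $\mathbb V$ as
$$\phi_{h,g}(x,y)=h^{-1}\big(h(|x|)+h(|y|)\big)-g(y)\circ x-g(x)\circ y. \tag{1.4}$$

The Fischer–Burmeister function is a C-function on every symmetric cone [10], and so is its penalized version [13]. The case $h(t)=t^p$, $p>1$, $g\equiv1$ was studied on second-order cones by Pan, Kum, Lim and Chen [16], and on symmetric cones for integer $p$ by Zhang and Gao [17]. In other directions, Kong, Tunçel and Xiu [12] extended Mangasarian's class, and Chang, Yang, Nguyen and Chen [5] gave several ways of building C-functions, including from a given NCP function. To our knowledge, the generators for which (1.4) is a C-function have not been determined.

In this paper we prove the following results, with no smoothness or convexity assumption on $h$.

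1. The function $\phi_h$ is an NCP function if and only if $h$ is strictly superadditive or strictly subadditive (Proposition 2.1). On any symmetric cone other than an orthant, it is a C-function if and only if $h(t)/t$ is strictly monotone (Proposition 3.1).
2. The function $\phi_{h,g}$ is an NCP function for all admissible $g$ if and only if $h$ is strictly superadditive. We also find all continuous weights that work with every such $h$ (Proposition 3.3).
3. On a nonpolyhedral product of second-order cones, $\phi_{h,g}$ is a C-function for all admissible $g$ if and only if $h(t)/t$ is strictly increasing (Proposition 3.5).
4. If $h^{-1}$ is nonlinear and operator monotone, then $\phi_{h,g}$ is a C-function on every symmetric cone for all admissible $g$ (Proposition 3.6).

The scalar statements are elementary, and our main contributions are Propositions 3.1, 3.5 and 3.6. For weighted functions on algebras with a simple summand of rank at least three, we obtain a necessary condition and a sufficient one, but not a characterization.

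## 2. Three specific generators

Throughout, $h$ is a generator, so that $h$ is continuous and $h(0)=0$. We put
$$\theta=h^{-1},\qquad H(t)=h(|t|)\ \ (t\in\mathbb R),\qquad \kappa(t)=h(t)/t\ \ (t>0).$$
We call $h$ *strictly superadditive* if $h(s+t)>h(s)+h(t)$ for all $s,t>0$, and *strictly subadditive* if the reverse strict inequality always holds. The identity
$$h(s+t)-h(s)-h(t)=s\big(\kappa(s+t)-\kappa(s)\big)+t\big(\kappa(s+t)-\kappa(t)\big) \tag{2.1}$$
gives the second of the implications
$$h\text{ strictly convex}\ \Longrightarrow\ \kappa\text{ strictly increasing}\ \Longrightarrow\ h\text{ strictly superadditive}.$$
This is the strict form of the classical hierarchy of convex, star-shaped and superadditive functions [4].

The following three generators illustrate what can happen:
$$h_1(t)=t\big(1-\exp(-t)\big),\qquad h_2(t)=\sqrt t,\qquad 
h_3(t)=\begin{cases}t^2,&0\le t\le2,\\ 2t,&2\le t\le3,\\ t(t-1),&t\ge3.\end{cases}$$
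Their ratios $\kappa$ are, respectively, strictly increasing, strictly decreasing, and nondecreasing with one flat piece. Since $h_1''(t)=(2-t)\exp(-t)$, the first generator is neither convex nor concave.

To treat the scalar case, note that
$$\theta\big(H(a)+H(b)\big)>\max\{|a|,|b|\}\qquad\text{if }ab\neq0. \tag{2.2}$$
The sufficiency part of the next statement is implicit in [14, Examples 3.6 and 3.7].

**Proposition 2.1.** *The function $\phi_h$ is an NCP function if and only if $h$ is strictly superadditive or strictly subadditive. In particular, $h_1,h_2,h_3$ all generate NCP functions.*

*Proof.* We have $\phi_h(a,0)=|a|-a$ and $\phi_h(0,b)=|b|-b$. If $ab\ne0$ and one of $a,b$ is negative, then $\phi_h(a,b)>0$ by (2.2). Thus $\phi_h$ is an NCP function exactly when the continuous function $h(a)+h(b)-h(a+b)$ has no zero on the connected set $(0,\infty)^2$. The last assertion follows from (2.1), because $s$, $t$ and $s+t$ cannot all lie in $[2,3]$. □

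Let $\mathbb S^m$ be the algebra of real symmetric $m\times m$ matrices with $X\circ Y=\frac12(XY+YX)$. We write $X\succeq0$ if $X$ is positive semidefinite. The third generator fails already on $\mathbb S^2$, whose cone is the three-dimensional second-order cone.

**Proposition 2.2.** *If $\kappa$ is constant on an interval of positive length, then there are $X,Y\in\mathbb S^2$ with*
$$X\succeq0,\quad Y\succeq0,\quad XY\ne0,\quad h(X)+h(Y)=h(X+Y). \tag{2.3}$$
*In particular, $\phi_{h_3}$ is not a C-function on $\mathbb S^2$.*

*Proof.* Let $\kappa=c$ on $[t-\delta,t+\delta]$, where $0<\delta<t$. Take unit vectors $u,v$ with $\langle u,v\rangle=\delta/t$, and set $X=tuu^T$, $Y=tvv^T$. The eigenvalues of $X+Y$ are $t\pm\delta$. Hence $h$ acts as multiplication by $c$ on each of $X$, $Y$ and $X+Y$. □

We end this section with the standard facts that let us work with matrices. The cone $\mathcal K$ is an orthant when all simple summands of $\mathbb V$ have rank one. It is a product of second-order cones, half-lines included, when they all have rank at most two.

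**Lemma 2.3.** *Let $\mathbb V$ be a Euclidean Jordan algebra and let $x,y\in\mathbb V$.*

(a) *The subalgebra generated by $e,x,y$ embeds unitally in some $\mathbb S^m$. If $\mathbb V$ is simple of rank two, one may take $m=2$.*

(b) *If $\mathcal K$ is not an orthant, then $\mathbb V$ has a subalgebra isomorphic to $\mathbb S^2$.*

(c) *If $g(0)=1$, $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, then $\phi_{h,g}(x,y)=0$.*

*Proof.* (a) The subalgebra is Euclidean, and it is special by the Shirshov–Cohn theorem [11]. By the classification in [7, Chapter V], its simple summands are Lorentz algebras or algebras of real, complex or quaternionic Hermitian matrices. Each of these embeds unitally in real symmetric matrices, the Lorentz algebras through Clifford algebras. In a simple algebra of rank two, $e,x,y$ lie in a three-dimensional Lorentz subalgebra, which is isomorphic to $\mathbb S^2$.

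(b) Take orthogonal primitive idempotents $c_1,c_2$ in a simple summand of rank at least two. Their joint Peirce space contains an element $w$ with $w^2=c_1+c_2$ [7, Chapter IV]. The span of $c_1,c_2,w$ is the required subalgebra.

(c) For $x,y\in\mathcal K$, the conditions $\langle x,y\rangle=0$ and $x\circ y=0$ are equivalent [10]. A unital embedding preserves spectra and functional calculus. By (a) we may therefore assume that $x,y$ are positive semidefinite matrices with zero product. They are then simultaneously diagonalizable, and $\phi_{h,g}(a,0)=\phi_{h,g}(0,a)=0$ for $a\ge0$. □

To prove that $\phi_{h,g}$ is a C-function when $g(0)=1$, it is thus enough to show for matrices that
$$\phi_{h,g}(X,Y)=0\quad\Longrightarrow\quad X\succeq0,\ Y\succeq0,\ XY=0. \tag{2.4}$$

## 3. Complementarity functions generated by invertible functions

We begin with $g\equiv1$. The usual argument for the Fischer–Burmeister function uses operator monotonicity of the square root to show first that $x,y\in\mathcal K$. This is unavailable for a generator such as $h_1$, whose inverse is not even concave. Instead we split off one common eigenvector at a time.

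**Proposition 3.1.** *Let $h$ be a generator, and suppose that $\mathcal K$ is not an orthant. Then*
$$\phi_h(x,y)=h^{-1}\big(h(|x|)+h(|y|)\big)-x-y$$
*is a C-function on $\mathbb V$ if and only if $h(t)/t$ is strictly monotone on $(0,\infty)$.*

*Proof.* "⇐" We verify (2.4). Suppose $\phi_h(X,Y)=0$. Then
$$Z:=X+Y\succeq0,\qquad H(Z)=H(X)+H(Y). \tag{3.1}$$
Assume $(X,Y)\ne(0,0)$. It suffices to find a common eigenvector of $X$ and $Y$ with eigenvalues $(\alpha,0)$ or $(0,\alpha)$, where $\alpha>0$. Indeed, (3.1) then holds on its orthogonal complement, and induction on the size applies.

For a number $\alpha>0$ chosen below, put $k(t)=H(t)-\kappa(\alpha)t$. The only zeros of $k$ are $0$ and $\alpha$, we have $k>0$ on $(-\infty,0)$, and (3.1) gives
$$k(Z)=k(X)+k(Y). \tag{3.2}$$

Case (1): $\kappa$ is strictly increasing. Let $\alpha$ be the largest of all eigenvalues of $X$ and $Y$. It is positive, since otherwise $Z\succeq0$ would force $X=Y=0$. By symmetry, assume $Xu=\alpha u$ for a unit vector $u$. Then $(Z-\alpha I)u=Yu$, and $k(Z)u=k(Y)u$ by (3.2). Taking the inner product of these two identities yields
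$$\langle (Z-\alpha I)k(Z)u,u\rangle=\langle Yk(Y)u,u\rangle. \tag{3.3}$$

In this case $k<0$ on $(0,\alpha)$ and $k>0$ on $(\alpha,\infty)$. Hence $(t-\alpha)k(t)\ge0$ on $[0,\infty)$, which contains the spectrum of $Z$. Likewise $tk(t)\le0$ on $(-\infty,\alpha]$, which contains the spectrum of $Y$. So both sides of (3.3) vanish.

It follows that, for $Z$ as well as for $Y$, the vector $u$ lies in the sum of the eigenspaces belonging to $0$ and $\alpha$. Therefore
$$0\le\alpha^{-1}\|Yu\|^2=\langle Yu,u\rangle=\langle(Z-\alpha I)u,u\rangle\le0,$$
and $Yu=0$.

Case (2): $\kappa$ is strictly decreasing. Let $\alpha$ be the largest eigenvalue of $Z$, with unit eigenvector $u$. By (3.1),
$$H(X)+H(Y)\preceq h(\alpha)I. \tag{3.4}$$
Hence $\alpha>0$, and the spectra of $X$ and $Y$ lie in $[-\alpha,\alpha]$, where now $k\ge0$. Since $k(Z)u=0$, equation (3.2) gives $k(X)u=0$. Thus $u=u_0+u_1$ with $Xu_0=0$ and $Xu_1=\alpha u_1$. If $u_1=0$, then $Xu=0$ and $Yu=\alpha u$. Otherwise (3.4) gives $\langle H(Y)u_1,u_1\rangle\le0$, so that $Yu_1=0$. Either way we have the required eigenvector.

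"⇒" Suppose that $\phi_h$ is a C-function and $\kappa$ is not strictly monotone. We construct $X,Y\in\mathbb S^2$ satisfying (2.3). This is a contradiction by Lemma 2.3(b), because the embedding there preserves positivity and the calculus of functions vanishing at $0$.

Restricting $\phi_h$ to multiples of $e$ and using Proposition 2.1, we see that $h$ is strictly subadditive or strictly superadditive. Passing from $h$ to $\theta$ exchanges these two properties, and $\theta(t)/t=1/\kappa(\theta(t))$ is not strictly monotone either. Moreover, if $(A,B)$ satisfies (2.3) for $\theta$, then $(\theta(A),\theta(B))$ satisfies it for $h$. We may therefore assume that $h$ is strictly subadditive.

If $\kappa$ is nonincreasing, it is constant on an interval and Proposition 2.2 applies. Otherwise there are $t_1<t_2$ and $c$ with $\kappa(t_1)<c<\kappa(t_2)$. The function $k(t)=h(t)-ct$ is strictly subadditive on $[0,\infty)$, with $k(0)=0$ and $k(t_1)<0<k(t_2)$.

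*Step 1: three intervals.* Choose $\delta\in(0,t_1)$ with $k<k(t_2)$ on $[0,\delta]$. For $0<t\le\delta$, write $t_2=nt+r$ with $n$ a positive integer and $0\le r<t$. Then $k(t_2)\le nk(t)+k(r)$, so $k(t)>0$. Fix
$$0<\varepsilon<\min\{k(\delta/2),k(\delta),k(t_2)\},$$
and define the following points.

- $d$ is the smallest positive solution of $k=\varepsilon$.
- $z_2$ is the largest solution of $k=\varepsilon$ in $(\delta,t_1)$, and $p_2$ is the smallest zero of $k$ in $(z_2,t_1)$.
- $z_1$ is the smallest solution of $k=\varepsilon$ in $(t_1,t_2)$, and $p_1$ is the largest zero of $k$ in $(t_1,z_1)$.

Then $2d<z_2<p_2<p_1<z_1$. On each of $[0,d]$, $[z_2,p_2]$ and $[p_1,z_1]$, the function $k$ takes the values $0$ and $\varepsilon$ at the endpoints and lies strictly between them inside. Strict subadditivity gives $k(z_1-p_1)>k(z_1)-k(p_1)=\varepsilon$, and hence
$$p_1+d<z_1. \tag{3.5}$$

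*Step 2: the eigenvalues.* For $\xi=(x_1,y_1,x_2,y_2)$ in the box $Q=[p_1,z_1]\times[z_2,p_2]\times[0,d]^2$, define $G(\xi)\in\mathbb R^4$ by
$$\begin{aligned}
G_1&=k(x_1)-k(x_2),& G_2&=k(y_2)-k(y_1),\\
G_3&=x_1+x_2+y_1+y_2-z_1-z_2,& G_4&=k(x_2)+k(y_2)-\varepsilon .
\end{aligned}$$
Let $\Pi$ be the projection onto $Q$. By Brouwer's theorem, $\xi\mapsto\Pi(\xi-G(\xi))$ has a fixed point $\xi$. At this point, $G_i=0$ if $\xi_i$ is interior to its interval, $G_i\ge0$ if $\xi_i$ is the left endpoint, and $G_i\le0$ if it is the right endpoint.

For $i=1,2,4$, Step 1 gives the opposite inequalities at the endpoints. Hence $G_1=G_2=G_4=0$. If $x_2=0$, these equations force $x_1=p_1$, $y_2=d$, $y_1=z_2$, and then $G_3<0$ by (3.5). If $x_2=d$, they force $x_1=z_1$, $y_2=0$, $y_1=p_2$, and then $G_3>0$. Both are impossible. Thus $0<x_2<d$ and $G(\xi)=0$.

*Step 3: the matrices.* We have $x_2+y_2\le z_2\le\min\{y_1+x_2,\ x_1+y_2\}$. Since $G_3=0$, this is equivalent to
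$$\max\{x_1+y_2,\ x_2+y_1\}\le z_1\le x_1+y_1 .$$
Let $X=\operatorname{diag}(x_1,x_2)$ and $Y=R\operatorname{diag}(y_1,y_2)R^T$, where $R$ is a rotation. As its angle runs from $0$ to $\pi/2$, the largest eigenvalue of $X+Y$ moves continuously from the upper bound above to the lower one. So for some $R$ it equals $z_1$, and the other eigenvalue is $z_2$ because $G_3=0$.

Now $k(X)=k(x_2)I$, $k(Y)=k(y_2)I$ and $k(X+Y)=\varepsilon I$. Hence $k(X)+k(Y)=k(X+Y)$, and the same identity holds for $h$. Since $X$ is positive definite and $0\ne Y\succeq0$, we obtain (2.3). □

**Example 3.2.** By Propositions 2.1 and 3.1, $\phi_h$ is a C-function on every symmetric cone for each of the following generators.

(1) Every strictly convex or strictly concave generator, including $h_2$. Thus Propositions 3.3 and 3.4 of [14] hold on all symmetric cones with no further hypothesis.

(2) The generator $h_1$.

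(3) The generators of [14, Examples 3.6 and 3.7]. On $(0,5]$, $[5,6]$ and $[6,\infty)$, their ratios $\kappa$ are respectively
$$6-\tfrac t2,\quad \tfrac t2-4+\tfrac{25}t,\quad 2+\tfrac7t\qquad\text{and}\qquad 1+\tfrac t2,\quad 11-\tfrac t2-\tfrac{25}t,\quad \tfrac t2-1+\tfrac{11}t .$$
The first is strictly decreasing and the second is strictly increasing.

We now bring in the weight, starting with scalars. Write $\psi(a,b)=g(b)a+g(a)b$, and consider the condition
$$g(0)=1,\qquad g(t)\ge1,\qquad -\frac12\le g(-s)\le\frac{\max\{s,t\}+s\,g(t)}{t}\qquad\text{for all }s,t>0. \tag{3.6}$$
Every admissible weight satisfies (3.6). In turn, (3.6) gives
$$\begin{aligned}
\psi(a,b)&\ge a+b&&\text{if }a,b>0,\\
\psi(a,b)&\le\tfrac12(|a|+|b|)&&\text{if }a,b<0,\\
\psi(a,b)&\le\max\{|a|,|b|\}&&\text{if }ab<0.
\end{aligned} \tag{3.7}$$

**Proposition 3.3.** *Let $h$ be a generator and let $g:\mathbb R\to\mathbb R$.*

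(a) *If $h$ is strictly superadditive and $g$ satisfies (3.6), then $\phi_{h,g}$ is an NCP function.*

(b) *If $h$ yields an NCP function with every admissible weight, then $h$ is strictly superadditive.*

(c) *If $g$ is continuous and yields an NCP function with every generator $t^p$, $p>1$, then $g$ satisfies (3.6).*

*Proof.* (a) On the axes, $\phi_{h,g}$ equals $|a|-a$ or $|b|-b$. For $a,b>0$ we have $\theta(h(a)+h(b))<a+b\le\psi(a,b)$. On the other three open quadrants, $\phi_{h,g}>0$ by (2.2) and (3.7).

(b) Suppose that $w:=\theta(h(a)+h(b))\ge a+b$ for some $a,b>0$. The weight $g(t)=1+\frac{w-a-b}{2ab}\max\{t,0\}$ is admissible, and $\phi_{h,g}(a,b)=0$.

(c) From $\phi_{h,g}(1,0)=0$ we get $g(0)=1$. If $ab\ne0$, then $\|(a,b)\|_p$ takes every value strictly between $\max\{|a|,|b|\}$ and $|a|+|b|$ as $p$ varies. So $\psi(a,b)$ takes none of these values. By connectedness, on each open quadrant either $\psi\le\max\{|a|,|b|\}$ throughout, or $\psi\ge|a|+|b|$ throughout.

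For small $t>0$ we have $\psi(t,t)>t$, $\psi(-t,-t)<2t$ and $\psi(-t,t)<2t$. This decides the alternative on each quadrant. Consequently, for all $s,t>0$,
$$\psi(t,t)\ge2t,\qquad \psi(-s,-s)\le s,\qquad \psi(-s,t)\le\max\{s,t\}.$$
These are the three inequalities in (3.6). □

Thus, for continuous weights, the bound $-\frac12$ cannot be lowered uniformly in $h$. The upper bound $1$ in (1.3), on the other hand, can be relaxed.

**Example 3.4.** The weight $g(t)=1+|t|$ satisfies (3.6) but is not admissible. For every strictly superadditive generator it gives the NCP function
$$h^{-1}\big(h(|a|)+h(|b|)\big)-a-b-a|b|-b|a| .$$

The next result characterizes the generators on second-order cones. It shows in particular that Propositions 3.8 and 3.10 of [14] remain true there.

**Proposition 3.5.** *Let $h$ be a generator, and let $\mathcal K$ be a product of second-order cones that is not an orthant. Then $\phi_{h,g}$ is a C-function for every admissible $g$ if and only if $h(t)/t$ is strictly increasing. The "only if" part holds on every symmetric cone other than an orthant.*

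*Proof.* "⇒" Taking $g\equiv1$, Proposition 3.1 shows that $\kappa$ is strictly monotone. Restricting to multiples of $e$, Proposition 3.3(b) shows that $h$ is strictly superadditive. By (2.1), $\kappa$ is strictly increasing.

"⇐" We may treat each simple summand separately. By Proposition 3.3(a) and Lemma 2.3, it remains to verify (2.4) in $\mathbb S^2$. Proposition 3.3(a) also settles commuting pairs. So suppose that $X,Y\in\mathbb S^2$ do not commute, and that
$$W:=\theta\big(H(X)+H(Y)\big)=g(Y)\circ X+g(X)\circ Y. \tag{3.8}$$
We derive a contradiction.

*Step 1: estimates for $W$.* Let $x_1,x_2$ and $y_1,y_2$ be the eigenvalues of $X$ and $Y$, ordered so that $|x_1|\ge|x_2|$ and $|y_1|\ge|y_2|$. Note that $x_1y_1\ne0$. Let $u_1,u_2$ and $v_1,v_2$ be corresponding orthonormal eigenvectors, and put
$$a_i=H(x_i),\qquad b_j=H(y_j),\qquad q=\langle u_1,v_2\rangle^2\in(0,1).$$
Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $H(X)+H(Y)$. Weyl's inequalities and the absence of a common eigenvector give
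$$\max\{a_1,b_1\}<\lambda_1\le a_1+b_1,\qquad a_2+b_2\le\lambda_2\le\min\{a_1+b_2,\ a_2+b_1\},\qquad \lambda_2>0 .$$

Let $\ell(t)=\sigma t+\tau$ agree with $\theta$ at $\lambda_1$ and $\lambda_2$, with $\sigma=0$ if $\lambda_1=\lambda_2$. Then $W=\ell(H(X)+H(Y))$. Since $\theta$ increases and $\theta(t)/t$ strictly decreases, we have $\sigma\ge0$ and $\tau>0$. Also, $\rho=\theta(\lambda_1)/\lambda_1=\sigma+\tau/\lambda_1$ satisfies $\rho a_1<|x_1|$, $\rho b_1<|y_1|$, and $\ell(t)\le\rho t$ for $t\ge\lambda_1$. Writing $\ell_{ij}=\ell(a_i+b_j)$, we obtain
$$\max\{|x_1|,|y_1|\}<\ell_{11}<|x_1|+|y_1|, \tag{3.9}$$
$$0\le\sigma(a_1-a_2)<|x_1|, \tag{3.10}$$
$$\min\{\ell_{12},\ell_{21}\}\ge\theta(\lambda_2)\ge\max\{|x_2|,|y_2|,\ell_{22}\},\qquad \ell_{22}>0, \tag{3.11}$$
$$\ell_{12}+\ell_{21}=\theta(\lambda_1)+\theta(\lambda_2)\ge\tfrac12\big(|x_1|+|y_1|+|x_2|+|y_2|\big). \tag{3.12}$$

*Step 2: scalar equations.* Put $\psi_{ij}=\psi(x_i,y_j)$ and
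$$\Delta=\psi_{11}-\psi_{12}-\psi_{21}+\psi_{22}=(x_1-x_2)\big(g(y_1)-g(y_2)\big)+(y_1-y_2)\big(g(x_1)-g(x_2)\big).$$
The right side of (3.8) equals $\sum_{r,s}\psi_{rs}\,(u_ru_r^T)\circ(v_sv_s^T)$. With $O_{ij}=\langle u_i,v_j\rangle$, evaluating $\langle u_i,Wv_j\rangle$ in two ways gives
$$\ell_{ij}O_{ij}=\tfrac12\psi_{ij}O_{ij}+\tfrac12\sum_{r,s}\psi_{rs}O_{is}O_{rs}O_{rj}.$$
Here $O_{11}^2=O_{22}^2=1-q$, $O_{12}^2=O_{21}^2=q$, and the product of all four entries is $-q(1-q)$. Dividing by $O_{ij}$, we find
$$\ell_{ii}=\psi_{ii}-\tfrac12q\Delta,\qquad \ell_{ij}=\psi_{ij}+\tfrac12(1-q)\Delta\quad(i\ne j). \tag{3.13}$$
Subtracting the equation for $\ell_{21}$ from that for $\ell_{11}$ gives
$$2\sigma(a_1-a_2)=(x_1-x_2)\big(g(y_1)+g(y_2)\big)+\big(g(x_1)-g(x_2)\big)(y_1+y_2). \tag{3.14}$$

*Step 3: the signs.* Up to exchanging $X$ and $Y$, there are four cases.

Case (1): $x_1,y_1>0$ and $x_2,y_2\ge0$. Put $s=\frac12q(x_1-x_2)\in[0,x_1]$ and $t=\frac12q(y_1-y_2)\in[0,y_1]$. By (3.13),
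$$\ell_{11}=(x_1-s)g(y_1)+s\,g(y_2)+(y_1-t)g(x_1)+t\,g(x_2)\ge x_1+y_1,$$
which contradicts (3.9).

Case (2): $x_1,y_1>0$ and $x_2<0\le y_2$. Equation (3.14) gives $\sigma(a_1-a_2)\ge x_1-x_2>x_1$, which contradicts (3.10).

Case (3): $x_1,y_1>0$ and $x_2,y_2<0$. Here $\Delta\ge x_1(1-g(y_2))+y_1(1-g(x_2))$, so (3.13) gives
$$\ell_{22}\le\Big[g(y_2)x_2-\tfrac12qx_1\big(1-g(y_2)\big)\Big]+\Big[g(x_2)y_2-\tfrac12qy_1\big(1-g(x_2)\big)\Big]. \tag{3.15}$$
On the other hand, (3.10) and (3.11) yield
$$|x_2|\le\theta(\lambda_2)\le\langle Wv_2,v_2\rangle=\ell_{22}+q\sigma(a_1-a_2)<\ell_{22}+qx_1 .$$
The first bracket in (3.15) is at most $0$ if $g(y_2)\ge0$, and at most $\frac12(|x_2|-qx_1)$ if $g(y_2)<0$. In both cases it is less than $\frac12\ell_{22}$. By symmetry so is the second bracket, which contradicts (3.15).

Case (4): $x_1<0$. By (3.7) and (3.9) we have $\psi_{11}<\ell_{11}$. Hence (3.13) gives $\Delta<0$, and then
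$$\psi_{12}>\ell_{12},\qquad\psi_{21}>\ell_{21}. \tag{3.16}$$
If $y_2\ge0$, then $\psi_{12}\le x_1+y_2<\ell_{12}$ by (3.11). So $y_2<0$.

Suppose first that $y_1<0$. By symmetry $x_2<0$ as well. Then (3.7) and (3.12) give $\psi_{12}+\psi_{21}\le\ell_{12}+\ell_{21}$, which contradicts (3.16).

Suppose next that $y_1>0$. Then $y_1+y_2\ge0$ and $g(y_1)+g(y_2)\ge\frac12$. If $x_2\ge0$, the right side of (3.14) would be negative. So $x_1<x_2<0$. From (3.13) and $\ell_{22}\le\ell_{12}<\psi_{12}$ we get
$$\begin{aligned}
\ell_{11}=\psi_{11}-\psi_{22}+\ell_{22}&<\psi_{11}-\psi_{22}+\psi_{12}\\
&=g(x_1)(y_1+y_2)-g(x_2)y_2+g(y_1)x_1+g(y_2)(x_1-x_2)\\
&\le(y_1+y_2)-y_2-|x_1|+\tfrac12|x_1|<y_1 .
\end{aligned}$$
This contradicts (3.9) and completes the proof. □

For higher rank we use two classical results. Recall that $\theta$ is *operator monotone* if $A\succeq B\succeq0$ implies $\theta(A)\succeq\theta(B)$ for matrices of every size. By Löwner's theorem [2, Chapter V], a continuous operator monotone function on $[0,\infty)$ with $\theta(0)=0$ has the form
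$$\theta(t)=\beta t+\int_{(0,\infty)}\frac{t}{s+t}\,d\nu(s), \tag{3.17}$$
where $\beta\ge0$ and $\nu$ is a positive measure. Rotfel'd's inequality (see [3]) states that
$$\operatorname{tr}\theta(A+B)\le\operatorname{tr}\theta(A)+\operatorname{tr}\theta(B) \tag{3.18}$$
for $A,B\succeq0$ and every nonnegative concave function $\theta$ on $[0,\infty)$.

As in the usual proof for the Fischer–Burmeister function, we establish positivity first. Because $g$ may change sign, we also need an estimate for rank-one perturbations.

**Proposition 3.6.** *Let $h$ be a generator whose inverse is nonlinear and operator monotone, and let $g$ be admissible. Then $\phi_{h,g}$ is a C-function on every symmetric cone.*

*Proof.* In (3.17) we have $\nu\ne0$. So $\theta$ is concave and $\theta(t)/t$ is strictly decreasing, which means that $\kappa$ is strictly increasing. Let $X,Y\in\mathbb S^m$ satisfy (3.8).

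*Step 1: $X,Y\succeq0$.* Suppose not, and let $-\mu<0$ be the smallest of all eigenvalues of $X$ and $Y$. By symmetry, assume $Yv=-\mu v$ for a unit vector $v$. Put $\chi(t)=\psi(t,-\mu)=g(-\mu)t-\mu g(t)$. Then (3.8) gives
$$\langle Wv,v\rangle=\langle\chi(X)v,v\rangle. \tag{3.19}$$

Case (1): $g(-\mu)\le0$. Then $\chi(t)\le-\mu$ for $t\ge0$, and $\chi(t)\le\frac12(|t|+\mu)$ for $-\mu\le t<0$. Thus $\chi\le\mu$ on the spectrum of $X$, with equality possible only at $-\mu$. Operator monotonicity gives $W\succeq|Y|$, so $\langle Wv,v\rangle\ge\mu$. By (3.19), equality holds and $Xv=-\mu v$. But then $\langle Wv,v\rangle=\theta(2h(\mu))>\mu$, a contradiction.

Case (2): $g(-\mu)>0$. Then $\chi(t)\le t-\mu$ for $t\ge0$, and $\chi(t)\le\mu/2$ for $t<0$. Let $X_+$ be the positive part of $X$. Let $\omega\in[0,1]$ be the squared norm of the projection of $v$ onto the negative spectral subspace of $X$. By (3.19),
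$$\langle Wv,v\rangle\le\langle X_+v,v\rangle+\big(\tfrac32\omega-1\big)\mu. \tag{3.20}$$

For a lower bound, put $A=h(X_+)$ and $b=h(\mu)$. Since $H(X)+H(Y)\succeq A+bvv^T$, we have $W\succeq\theta(A+bvv^T)$. For $s>0$, let $r_s=\langle(sI+A)^{-1}v,v\rangle$, and note that $r_s\ge\omega/s$. The Sherman–Morrison formula gives
$$\langle(sI+A+bvv^T)^{-1}v,v\rangle=\frac{r_s}{1+br_s}.$$
Since $r\mapsto r^2/(1+br)$ is increasing on $[0,\infty)$, formula (3.17) yields
$$\begin{aligned}
\big\langle\big(\theta(A+bvv^T)-\theta(A)\big)v,v\big\rangle
&=\beta b+\int\frac{s\,b\,r_s^2}{1+br_s}\,d\nu(s)\\
&\ge\beta b+\int\frac{b\,\omega^2}{s+b\omega}\,d\nu(s)\ \ge\ \omega^2\theta(b).
\end{aligned}$$
Therefore $\langle Wv,v\rangle\ge\langle X_+v,v\rangle+\omega^2\mu$. This contradicts (3.20), because $\omega^2>\frac32\omega-1$ for every real $\omega$.

*Step 2: $XY=0$.* By Step 1, the matrices $M=g(X)-I$ and $N=g(Y)-I$ are positive semidefinite. Taking traces in (3.8) and using (3.18), we get
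$$\operatorname{tr}X+\operatorname{tr}Y+\operatorname{tr}(XN)+\operatorname{tr}(YM)=\operatorname{tr}W\le\operatorname{tr}X+\operatorname{tr}Y .$$
Hence $XN=YM=0$, and (3.8) reduces to $\phi_h(X,Y)=0$. The "⇐" part of the proof of Proposition 3.1 now gives $XY=0$. □

**Example 3.7.** The functions $\ln(1+t)$ and $t^{1/p}$, $p>1$, are operator monotone [2]. So for every admissible $g$, both
$$\ln\big(\exp|x|+\exp|y|-e\big)-g(y)\circ x-g(x)\circ y$$
and
$$\big(|x|^p+|y|^p\big)^{1/p}-g(y)\circ x-g(x)\circ y$$
are C-functions on every symmetric cone. In particular, this applies to all nine NCP functions of [14, Example 3.9].

## 4. Conclusion

We have determined, on every symmetric cone, the generators for which the unweighted function $\phi_h$ is a C-function. The condition is strict superadditivity or subadditivity on the orthant, and strict monotonicity of $h(t)/t$ on all other symmetric cones. On orthants and on products of second-order cones, we have also determined the generators that work with every admissible weight.

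One case remains open. If $\mathbb V$ has a simple summand of rank at least three, a generator that works with every admissible weight must have $h(t)/t$ strictly increasing, and it is sufficient that $h^{-1}$ be nonlinear and operator monotone. We do not know whether the first condition, or strict convexity of $h$, is already sufficient there.
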